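# Latent Dynamics of Energy-Stable Time Integrators Are Either Trivial or Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent forecasting models are often built around an integrator with a discrete energy law, in the hope of obtaining stable rollouts of chaotic systems. We determine which systems such an integrator can represent. For the hybridizable neural time integrator with potential $V$, damping $\gamma$ and element size $h<\sqrt{12}/\gamma$, there is a sharp curvature threshold

$$L_*=\frac{6\gamma(2+\gamma h)}{h(6+\gamma h)}.$$

If $\nabla^2V$ stays below $L_*$, every bounded rollout comes to rest. Under any larger bound, every smooth flow on a compact trapping region of $\mathbb R^d$ is reproduced exactly and for all time, with an affine encoder into $2d+2$ latent dimensions. For $\gamma>0$ the encoded dynamics attract nearby states exponentially.

The absence of an intermediate regime is a general law. On any interval of curvatures where it is well posed, a linear $s$-step scheme driven by a gradient either has only bounded orbits of asymptotic period at most $2s$, or realizes every compactly supported isotopy of every $\mathbb R^d$. In particular, gradient descent on smooth strongly convex functions is universal as soon as its step size exceeds $2/L$.

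## 1 Introduction

Autoregressive surrogates of chaotic systems often fail on long rollouts, and one remedy is to run the learned dynamics inside a structure-preserving integrator. The hybridizable neural time integrator of Kinch et al. [1] is of this kind. An encoder maps physical states to latent tokens, and a mixed finite element scheme with mortar variables advances the tokens by $\ddot u=\mathcal N(u,\dot u)$. The energy theorems of [1] require $\mathcal N$ to be a potential force, possibly damped, whereas its experiments use an unconstrained $\mathcal N$. The two are joined by the premise that a suitable encoder turns the given dynamics into structure-preserving latent dynamics. Whether this can be done, and done stably, is left open.

For the differential equation it cannot. With damping, energy is a Lyapunov function and bounded solutions approach the equilibria. Without damping, Tao [2] characterized the compact nonsingular flows that embed in a potential well, but conservation of volume prevents an embedded copy from attracting. Maps whose iterates approximate all dynamics are known to be abundant near certain homoclinic tangencies [3, 4], though these results impose neither gradient forces nor a curvature bound. The scheme of [1] is deliberately run at finite $h$, so the question concerns a specific class of discrete maps.

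Discretizations can have spurious periodic orbits [5]. In control theory, convergence for all potentials with curvature in a given interval is certified by the multipliers of O'Shea, Zames and Falb [6, 7]. Zhang, Carrasco and Heath [8] gave a dual obstruction, and Kharitenko and Scherer [9] showed that the test is exact when the dimension is unrestricted. In optimization, cycles of the heavy-ball method were constructed in [10–12], and its convergence for arbitrary constant parameters was recently characterized in [13]. These works separate convergence from non-convergence. What else can happen is asked in [14], which points to an example of chaotic gradient descent [15].

Our approach turns one nontrivial orbit into a programmable system. We close the orbit to a robust cycle and lengthen the cycle at will. The cycle then serves as a clock, which lets a single potential act as a time-periodic family of potentials. Such a family can store a state in a neutral direction and update it by any map near the identity. The update is not a gradient, but a short pulse in an auxiliary register cancels its curl exactly. Adjoining a clock is familiar from [2], and our cycle condition is a strict form of the dual condition in [8, 9], whose one-frequency case gives the polygonal cycles of [12].

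Here we prove that the energy-stable class of [1] passes from trivial to universal dynamics at an explicit threshold (Theorem 1). We also prove that every linear scheme driven by a gradient obeys such a dichotomy (Theorem 2). To our knowledge, neither the dichotomy nor universality under a curvature bound was previously known.

## 2 Results

Formal statements are in Section 4 and proofs are in Appendix C.

### 2.1 Exact and stable latent dynamics

Above $L_*$, the premise of [1] holds in a strong form. Take the Lorenz system on an absorbing ellipsoid, sampled at any fixed interval. There is a potential on $\mathbb R^8$ for which three coordinates of the mortar variable follow the sampled Lorenz flow exactly, one sample per rollout domain. The invariant measures and Lyapunov exponents of the encoded system are therefore the true ones. With positive damping, nearby latent states converge exponentially to exact trajectories, and every rollout is bounded.

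Below $L_*$, no continuous encoder of any dimension can represent even a limit cycle. For small $\gamma h$ the threshold is about $2\gamma/h$, far below the linear stability limit $12/h^2$.

### 2.2 General linear schemes

The dichotomy covers linear multistep methods and gradient methods with constant scalar coefficients and one gradient evaluation per step. If the boundary locus of the scheme is a simple curve, a single orbit of period three already implies universality, in the spirit of Li and Yorke [16].

A method that converges on all quadratics of a class either converges on the whole class or is universal on it. Thus two known convergence thresholds are also thresholds of universality: step size $2/L$ for gradient descent, and condition number $9+4\sqrt5$ for Polyak's heavy ball [11].

### 2.3 One potential for many systems

In the universal regime, one fixed potential realizes a $C^\infty$-dense family of $d$-dimensional systems. Only the affine encoder and the rollout length depend on the system.

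## 3 Discussion

A discrete energy law need not cost any expressivity, provided the curvature bound exceeds $L_*$. For the same reason, the law cannot by itself explain why a trained model is stable. The work term in (2) below is not an exact difference, and above the threshold its defect can offset the damping forever. A damped potential model that sustains chaos must exploit this effect of finite $h$.

The results concern representation. We do not show that training finds these potentials. The number of elements per rollout depends on the target system, and the conjugacy holds at rollout boundaries. Attraction is local, and for general schemes it is proved under a simple-locus hypothesis. Multistage methods and damping forms that are nonlocal in time are not treated.

## 4 Methods

Take $\mathcal N=-\nabla V(u)-\gamma\pi J$, where $J$ approximates $\dot u$ and $\pi$ projects onto piecewise constants. Up to the sign convention for $V$, this is the conservative ($\gamma=0$) or linearly damped ($\gamma>0$) class of [1]. With $\bar J_k=\frac12(J_k+J_{k+1})$, the scheme on a uniform mesh is (Appendix B)

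$$u_k=\lambda_k+\tfrac h6(2J_k+J_{k+1}),\qquad \lambda_{k+1}=\lambda_k+h\bar J_k,\qquad J_{k+1}-J_k=-h\nabla V(u_k)-\gamma h\bar J_k. \tag{1}$$

A rollout consists of $M$ steps of the interface state $(\lambda,J)$. For every $V$ we have the energy law

$$\tfrac12|J_{k+1}|^2-\tfrac12|J_k|^2+\langle\nabla V(u_k),\lambda_{k+1}-\lambda_k\rangle=-\gamma h|\bar J_k|^2. \tag{2}$$

More generally, let $\rho,\sigma$ be coprime real polynomials whose larger degree is $s\ge1$, and let $S$ be the shift, $Sw_k=w_{k+1}$. A *linear scheme*, written in one-leg form [17], is

$$\rho(S)w_k+\nabla V\big(\sigma(S)w_k\big)=0,\qquad w_k\in\mathbb R^m,\quad k\ge 0. \tag{3}$$

Scheme (1) has this form with $s=2$.

Let $\rho_s,\sigma_s$ be the coefficients of $z^s$. A *window* is a bounded open interval $I$ on which $\rho_s+\kappa\sigma_s\neq0$. The class $\mathcal V_I$ consists of all $C^\infty$ potentials, in all dimensions $m$, whose Hessian eigenvalues stay in a compact subinterval of $I$. For such $V$, the left side of (3) is strongly monotone in $w_{k+s}$, up to sign. So (3) defines a smooth, globally Lipschitz step map $\Phi$ on states $Y=(w_0,\dots,w_{s-1})$.

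A value $\kappa\in I$ is *stable* if all roots of $\rho+\kappa\sigma$ lie in the open unit disc. The scheme is *simple* if $H=-\rho/\sigma$ is injective on the unit circle $\mathbb T$, with $\infty$ allowed as a value.

Let $\mathcal D_d$ be the set of time-one maps of smooth time-dependent vector fields on $\mathbb R^d$ that vanish outside a closed ball $B$. After a cutoff, it contains the time-$t$ map of any smooth flow on a compact trapping region.

**Definition.** A potential *realizes* $f\in\mathcal D_d$ with rollout length $M$ if there is an injective affine map $E:\mathbb R^d\to\mathbb R^{ms}$ with

$$\Phi^M(Ex)=E(f(x))\qquad\text{for all }x\in B.$$

The realization is *stable* if there are $C,\delta>0$ and $\vartheta<1$ with the following property. Whenever $x\in B$ and $|Y-Ex|\le\delta$, some $x'\in\mathbb R^d$ satisfies

$$|\Phi^{nM}Y-Ef^n(x')|\le C\vartheta^n|Y-Ex|\qquad\text{for all }n\ge0 .$$

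The scheme is *(stably) universal on $I$* if every $f$ in every $\mathcal D_d$ is (stably) realized by some $V\in\mathcal V_I$.

**Theorem 1 (Sharp threshold for the hybridizable integrator).** *Let $0\le\gamma h<\sqrt{12}$ and $L\ge0$. Consider (1) on the window $I=\big(-(6+3\gamma h)/h^2,\,L\big)$, whose left endpoint is the limit of solvability of the implicit step.*

*(a) If $L\le L_*$, then for every $V\in\mathcal V_I$, every bounded solution satisfies $\sum_k|J_k|^2<\infty$ and $\nabla V(u_k)\to0$.*

*(b) If $L>L_*$, then every $f\in\mathcal D_d$ is realized, for every sufficiently large $M$, by some $V\in\mathcal V_I$ on $\mathbb R^{2d+2}$. If $\gamma>0$, the realization is stable and all solutions are bounded. If $\gamma=0$, no realization with $d<2m$ is stable.*

**Theorem 2 (Dichotomy).** *For every linear scheme and every window $I$, exactly one of the following holds.*

*(A) For every $V\in\mathcal V_I$ and every bounded solution, there is an integer $1\le q\le2s$ with $\sum_k|w_{k+q}-w_k|^2<\infty$.*

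*(B) The scheme is universal on $I$, in latent dimension $4d+m_0$, where $m_0$ depends only on the scheme and on $I$.*

*Moreover:*

1. *If the scheme is simple, one can take $q\le2$ in (A).*
2. *If the scheme is simple and $I$ contains a stable value, the realizations in (B) can be chosen stable.*
3. *If every value in $I$ is stable and (A) holds, then every solution converges to the unique equilibrium.*

**Corollary 3 (Gradient descent and heavy ball).**

*(a) Gradient descent with step size $\tau$ on $I=(0,L)$ always converges if $\tau L\le2$, and is stably universal if $\tau L>2$.*

*(b) The heavy-ball method with Polyak's parameters on $I=(\mu,L)$, $\mu>0$, always converges if $L/\mu\le9+4\sqrt5$, and is stably universal otherwise.*

The convergence halves are known [11], and the new content is universality.

**Corollary 4 (One potential).** *In case (B) of Theorem 2, and in Theorem 1(b), any countable subset of $\mathcal D_d$ is realized by a single $V\in\mathcal V_I$ of the stated dimension. The realizations are stable under the same hypotheses as before.*

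**Remark 1 (Inexact forces).** Stable realization tolerates network approximation of $\nabla V$ and inexact solves. Let $\mathcal K\subset B$ be compact with $f(\mathcal K)\subset\operatorname{int}\mathcal K$. Suppose $Y_0\in E(\mathcal K)$ and $|Y_{n+1}-\Phi^MY_n|\le\varepsilon$ for all $n$.

Choose $n_*$ with $C\vartheta^{n_*}\le\frac12$. Over $n_*$ rollouts, a small distance to $E(\mathcal K)$ is halved and then increased by $O(\varepsilon)$. For small $\varepsilon$, induction shows that $Y_n$ stays within $O(\varepsilon)$ of $E(\mathcal K)$ for all $n$. It therefore decodes to an $O(\varepsilon)$-pseudo-orbit of $f$.

## Appendix A. Convexity and clock fundamentals

### A.1 Admissible sequences

Fix $[\alpha,\beta]\subset I$ with $\alpha<\beta$. For a sequence $w$ in a real Hilbert space, put

$$u_k=\sigma(S)w_k,\quad F_k=-\rho(S)w_k,\quad a_k=F_k-\alpha u_k,\quad b_k=\beta u_k-F_k,\quad X_k=(a_k,b_k).$$

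The polynomials $\rho+\alpha\sigma$ and $\rho+\beta\sigma$ are coprime. By Bézout's identity, $w$ is a finite linear combination of shifts of $a$ and $b$. Hence $S^nw-w$ is square summable if and only if $S^nX-X$ is.

Call $w$ *admissible* if for some such $[\alpha,\beta]$ there are $\eta>0$ and real numbers $\varphi_k$ with

$$\langle a_k,b_k-b_j\rangle\ \ge\ \varphi_k-\varphi_j+2\eta|X_k-X_j|^2\qquad\text{for all }j,k. \tag{4}$$

**Lemma 5.** *If the Hessian eigenvalues of $V$ lie in $[\alpha',\beta']\subset(\alpha,\beta)$, every solution of (3) is admissible, with $\eta$ depending only on these two intervals.*

*Proof.* This is the standard transformation behind convex interpolation [18]. The map $u\mapsto b=\beta u-\nabla V(u)$ is a diffeomorphism. As a function of $b$, the vector $a=\nabla V(u)-\alpha u$ has Jacobian $(\nabla^2V-\alpha)(\beta-\nabla^2V)^{-1}$. This matrix is symmetric, with spectrum in a fixed compact subset of $(0,\infty)$. So $a=\nabla\varphi(b)$ for a strongly convex $\varphi$ with Lipschitz gradient, and (4) holds with $\varphi_k=\varphi(b_k)$. ∎

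### A.2 Clocks

On $\mathbb T$ define

$$\Psi=-\overline{(\rho+\alpha\sigma)}\,(\rho+\beta\sigma)=|\sigma|^2(\bar H-\alpha)(\beta-H).$$

We use two facts about $\Psi$.

- $\operatorname{Re}\Psi(\zeta)>0$ exactly when $H(\zeta)$ lies in the open disc with diameter $[\alpha,\beta]$.
- $\operatorname{Im}\Psi=(\beta-\alpha)\operatorname{Im}(\rho\bar\sigma)$ is an odd trigonometric polynomial of degree at most $s$.

For $N\ge2$, an *$N$-clock* is an interval $[\alpha,\beta]\subset I$ together with weights $\nu_\zeta\ge0$ on the $N$-th roots of unity $\zeta\ne1$ such that

$$\sum_\zeta\nu_\zeta\operatorname{Re}\big[\Psi(\zeta)(1-\zeta^n)\big]>0\qquad\text{for }n=1,\dots,N-1. \tag{5}$$

Summing over $n$ gives

$$\Gamma:=\sum_\zeta\nu_\zeta\operatorname{Re}\Psi(\zeta)>0. \tag{6}$$

For an $N$-periodic sequence $w_k=\sum_\zeta\hat w_\zeta\zeta^k$, Parseval's identity gives

$$Q_n(w):=\sum_{k=0}^{N-1}\langle a_k,b_k-b_{k+n}\rangle=N\sum_\zeta|\hat w_\zeta|^2\operatorname{Re}\big[\Psi(\zeta)(1-\zeta^n)\big].$$

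Therefore a finite family of $N$-periodic sequences $w^{(i)}$ with $\sum_iQ_n(w^{(i)})>0$ for all $0<n<N$ yields an $N$-clock.

### A.3 Blending potentials

**Lemma 6.** *Let $V,V'$ have Hessian eigenvalues in $[\alpha,\beta]$, and suppose $|(V-V')(0)|+|\nabla(V-V')(0)|\le A$. For $R\ge1$ and $\varepsilon>0$, there is a smooth potential that equals $V$ for $|z|\le R$, equals $V'$ for $|z|\ge R'$, and has Hessian eigenvalues in $[\alpha-\varepsilon,\beta+\varepsilon]$. The radius $R'$ depends only on $A$, $\beta-\alpha$, $R$ and $\varepsilon$.*

*Proof.* Use a logarithmic cutoff. Let $\chi(z)=\chi_0\big(T^{-1}\log(|z|/R)\big)$, where $\chi_0$ decreases smoothly from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. For $|z|\ge1$ and $T\ge 1$,

$$|V-V'|\le C|z|^2,\quad|\nabla(V-V')|\le C|z|,\quad|\nabla\chi|\le\frac{C}{T|z|},\quad|\nabla^2\chi|\le\frac{C}{T|z|^2}.$$

So $\chi V+(1-\chi)V'$ has Hessian $\chi\nabla^2V+(1-\chi)\nabla^2V'+O(1/T)$. Take $T$ large. ∎

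## Appendix B. Discrete model form

On one rollout domain, the scheme of [1] seeks a piecewise constant $u$ and a continuous piecewise linear $J$ with

$$(J,v)+(u,v')=\lambda_Mv(t_M)-\lambda_0v(t_0),\qquad (J',q)=(\mathcal N,q),$$

for all test functions $v,q$ in the corresponding spaces. Testing the first equation with hat functions gives

$$u_0-\lambda_0=\tfrac h6(2J_0+J_1),\quad u_k-u_{k-1}=\tfrac h6(J_{k-1}+4J_k+J_{k+1}),\quad\lambda_M-u_{M-1}=\tfrac h6(J_{M-1}+2J_M).$$

Define the interior values $\lambda_k$ by the first equation of (1). The other two equations of (1) then follow, and multiplying the last by $\bar J_k$ gives (2).

Set $g=\gamma h$ and $w_k=\lambda_k-\frac h2J_k$, so that $w_{k+1}=\lambda_k+\frac h2J_k$. Then (1) becomes (3) for the potential $h^2V$, with

$$\rho(z)=(1+\tfrac g2)z^2-2z+(1-\tfrac g2),\qquad\sigma(z)=\tfrac16(z^2+4z+1). \tag{7}$$

The roots of $\rho$ are $1$ and $(2-g)/(2+g)$, and those of $\sigma$ are $-2\pm\sqrt3$. So the polynomials are coprime for $0\le g<\sqrt{12}$. The coefficient $\rho_2+\kappa\sigma_2$ vanishes at $\kappa=-(6+3g)$.

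For $g>0$, every $\kappa\in(0,12)$ is stable. Indeed, $\rho+\kappa\sigma$ equals $\kappa$ at $z=1$ and $4-\kappa/3$ at $z=-1$, and its constant coefficient is smaller than its leading one.

## Appendix C. Proofs of theoretical results

### C.1 From orbits to clocks

For a sequence $w$, the set $\{n\ge0:S^nw-w\in\ell^2\}$ is closed under sums and nonnegative differences. It therefore equals $q\mathbb N_0$ for a unique $q=q(w)\ge0$.

**Proposition 7 (Closing).** *Let $w$ be bounded and admissible. If $q(w)\ge2$, there is a $q(w)$-clock. If $q(w)=0$, there is an $N$-clock for every large $N$.*

*Proof.* Given indices $\iota(0),\dots,\iota(N-1)$, form the $N$-periodic sequences $w'_j=w_{\iota(j)}$ and $X^*_j=X_{\iota(j)}$. Let $X'$ be computed from $w'$ as in A.1. With sums over one period, put

$$D_n=\sum_j|X_j^*-X^*_{j+n}|^2,\qquad\mathcal E=\sum_j|X'_j-X^*_j|^2.$$

Summing (4) over $j$ gives $\sum_j\langle a^*_j,b^*_j-b^*_{j+n}\rangle\ge2\eta D_n$. Writing $X'=X^*+(e,e')$, the difference between $Q_n(w')$ and this sum is

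$$\sum_j\Big(\langle e_j,b^*_j-b^*_{j+n}\rangle+\langle a^*_j-a^*_{j-n},e'_j\rangle+\langle e_j,e'_j-e'_{j+n}\rangle\Big)\ge-\sqrt{\mathcal ED_n}-\mathcal E.$$

Hence

$$Q_n(w')\ge\eta D_n-C_0\mathcal E,\qquad C_0=1+\tfrac1{4\eta}. \tag{8}$$

*Case $q=q(w)\ge2$.* Take $N=q$ and, for each $k\ge0$, the indices $\iota(j)=k+j$. Periodization replaces an entry $w_l$ by an entry $w_{l-iq}$ with $0\le i\le s$. Thus

$$\mathcal E^{(k)}\le C\sum_{l=k}^{k+s}|w_{l+q}-w_l|^2,$$

which is summable in $k$. For $0<n<q$ we have $D_n^{(k)}\ge|X_k-X_{k+n}|^2$, which is not summable. By (8), sufficiently many of these sequences together yield a $q$-clock.

*Case $q(w)=0$.* For an integer $r$ and $N>2r$, use two choices of indices:

- $\iota_1(j)=j$;
- $\iota_2(j)=j$ for $j<r$, and $\iota_2(j)=j+1$ for $j\ge r$.

At most $3s$ terms contribute to $\mathcal E^{(1)}+\mathcal E^{(2)}$, and $w$ is bounded. So this sum is at most a constant $C_1$ independent of $r$ and $N$. Fix $r$ with

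$$\tfrac\eta2\sum_{k<r}|X_{k+1}-X_k|^2>C_0C_1.$$

For $r\le n\le N/2$,

$$D^{(1)}_n+D_n^{(2)}\ge\sum_{k<r}\Big(|X_{k+1}-X_{k+n+1}|^2+|X_k-X_{k+n+1}|^2\Big)\ge\tfrac12\sum_{k<r}|X_{k+1}-X_k|^2 .$$

For each of the finitely many $0<n<r$, we have $D_n^{(1)}\ge\sum_{k<N-n}|X_k-X_{k+n}|^2\to\infty$ as $N\to\infty$. Finally, $D_n=D_{N-n}$. So for large $N$, (8) shows that the two sequences yield an $N$-clock. ∎

**Lemma 8 (Lengthening).** *Let a $q$-clock be given. Suppose that $\operatorname{Im}\Psi$ vanishes identically, or is nonzero at some $q$-th root of unity. Then for every large $l$ there is a $ql$-clock with the same $[\alpha,\beta]$ and at most $q+1$ nonzero weights.*

*The hypothesis holds if $q>2s$. It also holds if $q\ge3$ and the scheme is simple.*

*Proof.* By (6), some $q$-th root of unity $\zeta_0$ has $\operatorname{Re}\Psi(\zeta_0)>0$. Let $\theta=e^{2\pi i/(ql)}$. We claim that for large $l$ there are a $q$-th root of unity $\xi$ and $t\ge0$ such that

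$$\Psi(\zeta_0\theta)+t\,\Psi(\xi\theta)\quad\text{is real and positive.}$$

If $\operatorname{Im}\Psi\equiv0$, take $t=0$. Otherwise take $t=-\operatorname{Im}\Psi(\zeta_0\theta)/\operatorname{Im}\Psi(\xi\theta)$, with $\xi$ chosen as follows.

- If $\operatorname{Im}\Psi(\zeta_0)\ne0$, let $\xi=\bar\zeta_0$. Then $t\to1$, and the sum tends to $2\operatorname{Re}\Psi(\zeta_0)$.
- If $\operatorname{Im}\Psi(\zeta_0)=0$, choose $\xi$ with $\operatorname{Im}\Psi(\xi)\neq0$, and conjugate it if necessary so that $t\ge0$. Then $t\to0$, and the sum tends to $\operatorname{Re}\Psi(\zeta_0)$.

This proves the claim. Put weights $1$ and $t$ at $\zeta_0\theta$ and $\xi\theta$. For $n=jq$ with $0<j<l$, both points have $n$-th power $e^{2\pi ij/l}\neq1$, so these weights satisfy (5) at such $n$. The given clock contributes zero at these $n$ and a positive amount at all others. Adding a large multiple of it gives a $ql$-clock.

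A nonzero trigonometric polynomial of degree at most $s$ has at most $2s$ zeros, which settles the case $q>2s$. For a simple scheme and $\zeta\ne\pm1$, we have $H(\zeta)\ne H(\bar\zeta)=\overline{H(\zeta)}$. So $H(\zeta)$ is finite and not real, and $\operatorname{Im}\Psi(\zeta)\ne0$. ∎

### C.2 Neutral modes

A *neutral mode* consists of periodic sequences of vectors $v_k\in\mathbb R^{n_0}$ and symmetric matrices $K_k$ with spectrum in $I$ such that

$$\rho(S)v_k+K_k\sigma(S)v_k=0,\qquad\sigma(S)v_k\ne0\qquad\text{for all }k.$$

It is *attracting* if the monodromy of this linear recursion, over a common period, has $1$ as a simple eigenvalue and all other eigenvalues in the open unit disc.

**Lemma 9.** *If a clock exists, there is a neutral mode with $n_0=2$. If in addition the scheme is simple and $I$ contains a stable value, there is an attracting one.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Suppose that $\zeta$ is a root of unity and $c$ is real, with $[c-r,c+r]\subset I$ for $r=|H(\zeta)-c|$. Put

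$$v_k=\zeta^k,\qquad K_kz=cz+\Delta\zeta^{2k}\bar z,\qquad\Delta=(H(\zeta)-c)\,\sigma(\zeta)/\overline{\sigma(\zeta)}. \tag{9}$$

Then $K_k$ is symmetric with eigenvalues $c\pm r$, and $K_k\sigma(S)v_k=H(\zeta)\sigma(S)v_k$. So (9) is a neutral mode. By (6), a suitable $\zeta$ exists with $c$ the midpoint of $I$. This proves the first assertion.

*Choice of $c$.* Let $r(c)=\min_{\mathbb T}|H-c|$. The set of stable $c$ with $[c-r(c),c+r(c)]\subset I$ is open. It is also nonempty. If all of $I$ is stable, it contains the midpoint. Otherwise the stable values have a boundary point in $I$, this point belongs to $H(\mathbb T)$, and nearby stable values qualify.

For such $c$, let $P=\rho+c\sigma$ and $G=\sigma/P=1/(c-H)$. The function $G$ is nonconstant and holomorphic on $\{|z|\ge1\}\cup\{\infty\}$. By the maximum principle, $|r(c)G|<1$ for $|z|>1$. By Hopf's boundary lemma, $G'\ne0$ at every point of $\mathbb T$ where $|r(c)G|=1$. So $H'\ne0$ at every minimizer of $|H-c|$.

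The function

$$r(c)^2-c^2=\min_{\mathbb T}\big(|H|^2-2c\operatorname{Re}H\big)$$

is concave, and hence differentiable almost everywhere. Where it is differentiable, all minimizers have the same $\operatorname{Re}H$, and so the same $H$ up to conjugation. Because the scheme is simple, the minimizers are then exactly some $\zeta$ and $\bar\zeta$.

The point $i$ is a minimizer for at most one $c$. Indeed, the nonzero tangent to the curve at $H(i)\notin\mathbb R$ must be orthogonal to $H(i)-c$. We may therefore fix $c$ whose only minimizers are $\zeta,\bar\zeta$, with $\zeta\ne\pm i$.

*Spectrum.* Use (9) with this $\zeta$, not yet a root of unity. The substitution $w_k=\zeta^ky_k$ turns the linear recursion into the autonomous equation

$$P(\zeta S)y+\Delta\,\sigma(\bar\zeta S)\bar y=0.$$

Its characteristic polynomial is

$$P(\zeta z)P(\bar\zeta z)-r^2\sigma(\zeta z)\sigma(\bar\zeta z).$$

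This has degree $2s$, because $c\pm r\in I$. Its roots with $|z|\ge1$ solve

$$T(z):=r^2G(\zeta z)G(\bar\zeta z)=1.$$

There are none with $|z|>1$. A root on $\mathbb T$ requires both $\zeta z$ and $\bar\zeta z$ to lie in $\{\zeta,\bar\zeta\}$. Since $\zeta\ne\pm i$, this forces $z=1$. We have $T(1)=1$, and $T'(1)\neq0$ by Hopf's lemma. So $1$ is a simple root and the other $2s-1$ roots lie in the open disc.

Now replace $\zeta$ by a nearby root of unity, and $r$ by the corresponding $|H(\zeta)-c|$. The point $1$ remains a root, the other roots remain inside the disc, and $c\pm r$ remain in $I$. The resulting neutral mode is attracting. ∎

### C.3 Exact realization by time-periodic potentials

Fix a neutral mode and a value $\kappa_0\in I$. By the *attracting case* we mean that the mode is attracting and $\kappa_0$ is stable. On $(\mathbb R^{n_0}\otimes\mathbb R^d)^2$, put

$$\mathbf K_k=(K_k\otimes\mathrm{Id})\oplus\kappa_0\mathrm{Id},\qquad E_0x=\big((v_k\otimes x,\,0)\big)_{0\le k<s}.$$

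The linear map $E_0$ is injective, since the initial state of $v$ is nonzero.

**Proposition 10.** *There is an integer $p$ such that the following holds for every $f\in\mathcal D_d$ and every large $l$. There are smooth potentials $V_k$, periodic in $k$ with period $M=pl$, such that*

$$\sup\|\nabla^2V_k-\mathbf K_k\|=O(l^{-1/2}),$$

*and the period map $\Pi$ of the recursion $\rho(S)w_k+\nabla V_k(\sigma(S)w_k)=0$ satisfies $\Pi\circ E_0=E_0\circ f$.*

*In the attracting case, for every state $Y$ there is $x'$ with*

$$|\Pi^nY-E_0f^n(x')|\le C2^{-n}\operatorname{dist}(Y,E_0\mathbb R^d)\qquad(n\ge0).$$

*If $v_k$ and $K_k$ are constant, $M$ may be any large integer.*

*Proof.* Let $p\ge3s$ be a multiple of the period of the mode. In the attracting case, consider the $p$-step map of the linear recursion with matrices $\mathbf K_k$. It is the identity on $E_0\mathbb R^d$ and has spectral radius less than $1$ on an invariant complement. Take $p$ large enough that its norm on this complement is at most $\frac14$.

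Cut the isotopy into $l$ equal pieces, so that $f=f_{l-1}\circ\dots\circ f_0$. With $\epsilon=1/l$, we have $f_j=\mathrm{id}+\epsilon\psi_j$, where the $\psi_j$ are supported in $B$ and uniformly bounded in $C^3$. We realize each factor in one block of $p$ steps. Fix $j$ and write $\psi=\psi_j$.

*Step 1: the trajectories.* Fix a compactly supported smooth map $e:\mathbb R^d\to\mathbb R^d$ with $e(x)=x$ near $B$. Define

$$w_k(x)=\begin{cases}(v_k\otimes x,\ 0),&0\le k<s,\\ (v_k\otimes x,\ \sqrt\epsilon\,v_k\otimes e(x)),&s\le k<2s,\\ (v_k\otimes f_j(x),\ -\sqrt\epsilon\,v_k\otimes\psi(x)),&2s\le k<3s,\\ (v_k\otimes f_j(x),\ 0),&3s\le k<p+s.\end{cases}$$

The state at time $0$ is $E_0x$, and the state at time $p$ is $E_0f_j(x)$.

For vector-valued maps $y,y'$ of $x$, define the one-form

$$[y,y']=\langle y,dy'\rangle-\langle y',dy\rangle.$$

We claim that $[w_i,w_{i'}]=0$ whenever $0\le i'-i\le s$. If both indices are below $2s$, or both are at least $2s$, then in each component $w_i$ and $w_{i'}$ are constant vectors tensored with the same function. The bracket then vanishes. Otherwise $s\le i<2s\le i'<3s$, and

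$$[w_i,w_{i'}]=\langle v_i,v_{i'}\rangle\big([x,x+\epsilon\psi]-\epsilon[e,\psi]\big)=0,$$

because $e(x)=x$ near the support of $\psi$. This proves the claim.

Let $u_k=\sigma(S)w_k$ and $F_k=-\rho(S)w_k$ for $0\le k<p$. By bilinearity, $[F_k,u_k]=0$. Since $\mathbf K_k$ is symmetric, the residual $R_k=F_k-\mathbf K_ku_k$ also satisfies

$$[R_k,u_k]=0. \tag{10}$$

*Step 2: the potentials.* Let $A_kx=(\sigma(S)v_k\otimes x,\,0)$. This linear map is injective, and we fix a linear left inverse $A_k^+$. Both $u_k-A_k$ and $R_k$ are supported in a fixed ball and are $O(\sqrt\epsilon)$ in $C^3$.

For small $\epsilon$, $A_k^+\circ u_k$ is therefore a diffeomorphism of $\mathbb R^d$. The map $\pi_k=(A_k^+\circ u_k)^{-1}\circ A_k^+$ satisfies $\pi_k\circ u_k=\mathrm{id}$. With a fixed bump function $\chi$ equal to $1$ near $0$, set

$$W_k(z)=\chi\big(z-u_k(\pi_kz)\big)\,\Big\langle R_k(\pi_kz),\ z-\tfrac12u_k(\pi_kz)\Big\rangle,\qquad V_k(z)=\tfrac12\langle z,\mathbf K_kz\rangle+W_k(z).$$

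The function $W_k$ is supported in a fixed ball and is $O(\sqrt\epsilon)$ in $C^2$. At a point $z=u_k(x)$,

$$dW_k=\langle R_k,dz\rangle-\tfrac12[R_k,u_k]\circ d\pi_k=\langle R_k,dz\rangle,$$

by (10). Hence $\nabla V_k(u_k(x))=F_k(x)$ for every $x$. The trajectories of Step 1 thus solve the recursion exactly. Concatenating the $l$ blocks gives $\Pi\circ E_0=E_0\circ f$.

*Step 3: attraction.* Write states as $E_0x+y$, with $y$ in the invariant complement. The derivative of a block map is a product of $p$ matrices depending smoothly on the Hessians. It is therefore uniformly within $O(\sqrt\epsilon)$ of the linear $p$-step map. Also, block $j$ sends $(x,0)$ to $(f_j(x),0)$. For large $l$, the states $(x_j,y_j)$ at successive block boundaries consequently obey

$$|y_{j+1}|\le\tfrac12|y_j|,\qquad|x_{j+1}-f_j(x_j)|\le|y_j|,$$

where $f_j$ is extended periodically in $j$. We may also assume that every $f_j^{-1}$ is $\frac32$-Lipschitz.

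Let $f_{[j]}=f_{j-1}\circ\dots\circ f_0$ and $z_j=f_{[j]}^{-1}(x_j)$. For $j\ge n$,

$$|f_{[n]}(z_{j+1})-f_{[n]}(z_j)|\le(3/2)^{j+1-n}\,2^{-j}|y_0|.$$

Taking $n=0$ shows that $z_j$ converges to some $x'$. Summing over $j\ge n$ gives $|x_n-f_{[n]}(x')|\le6\cdot2^{-n}|y_0|$. This proves the estimate.

Finally, if the mode is constant, we may mix blocks of lengths $p$ and $p+1$, which gives every large $M$. ∎

### C.4 Removing the time dependence

**Proposition 11.** *Let $V_k$ be the $M$-periodic potentials of Proposition 10, and suppose there is an $M$-clock with $n_1$ nonzero weights. Then $f$ is realized with rollout length $M$ by some $V\in\mathcal V_I$ on $\mathbb R^{2n_1+2n_0d}$. In the attracting case, the realization is stable and all solutions are bounded.*

*Moreover, $V-\frac{\kappa_0}2|\cdot|^2$ is supported in a compact annulus. The Hessian eigenvalues lie in a compact subinterval of $I$ that depends only on $[\alpha,\beta]$, the mode and $\kappa_0$.*

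*Proof. Step 1: a potential for the clock.* Let $o_k=(\sqrt{\nu_\zeta}\,\zeta^k)_\zeta\in\mathbb C^{n_1}$, and form $a_k,b_k$ from this sequence as in A.1. Write $c_k=\sigma(S)o_k$ and $F^c_k=-\rho(S)o_k$. By (5) and (6),

$$\langle a_k,b_k-b_j\rangle>0\quad(j\not\equiv k \bmod M),\qquad\langle a_k,b_k\rangle=\Gamma>0.$$

Consider the convex function

$$b\mapsto\max\Big\{-\tfrac\Gamma2,\ \max_k\langle a_k,b-b_k\rangle\Big\}.$$

It is affine with gradient $a_k$ near $b_k$, and constant near $0$. A fine mollification $\varphi$ is smooth and convex, with $\nabla\varphi(b_k)=a_k$ and $\nabla\varphi(0)=0$.

The map $b\mapsto c=(b+\nabla\varphi(b))/(\beta-\alpha)$ is a diffeomorphism. The vector field $c\mapsto\beta c-b(c)$ has Jacobian

$$\beta-(\beta-\alpha)(\mathrm{Id}+\nabla^2\varphi)^{-1},$$

which is symmetric with spectrum in $[\alpha,\beta]$. So this field is $\nabla U$ for a smooth $U$ with $U(0)=0$, $\nabla U(0)=0$ and $\nabla U(c_k)=F_k^c$. The points $0,c_0,\dots,c_{M-1}$ are distinct, because $0,b_0,\dots,b_{M-1}$ are.

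*Step 2: gluing.* For a large scale $\Lambda$, define

$$V^\circ(c,z)=\Lambda^2U(c/\Lambda)+\tfrac{\kappa_0}2|z|^2,$$

$$V^{k}(c,z)=\Lambda^2U(c_k)+\Lambda\langle F^c_k,c-\Lambda c_k\rangle+\tfrac{\kappa_0}2|c-\Lambda c_k|^2+V_k(z).$$

At $(\Lambda c_k,0)$, the value and gradient of $V^k-V^\circ$ do not depend on $\Lambda$. Given $R$, Lemma 6 therefore replaces $V^\circ$ by $V^k$ on the ball of radius $R$ about this point. It changes nothing outside a ball whose radius is independent of $\Lambda$.

In the same way, replace $V^\circ$ by $\frac{\kappa_0}2|\cdot|^2$ near the origin. For large $\Lambda$ these $M+1$ modifications have disjoint supports. A last use of Lemma 6 makes the potential equal to $\frac{\kappa_0}2|\cdot|^2$ near infinity. Call the result $V$. The range of Hessian eigenvalues has been enlarged by an arbitrarily small amount.

*Step 3: the dynamics.* Write $w_k=(\Lambda o_k+y_k,\ z_k)$. As long as $\sigma(S)w_k$ lies in the $k$-th ball of radius $R$, equation (3) splits as

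$$(\rho+\kappa_0\sigma)(S)y_k=0,\qquad\rho(S)z_k+\nabla V_k(\sigma(S)z_k)=0. \tag{11}$$

This system does not involve $\Lambda$. Its solutions with $y=0$ and $z$ starting in $E_0(B)$ are uniformly bounded. In the attracting case, so are all solutions starting within distance $1$ of these, by Proposition 10 and the stability of $\kappa_0$.

Choose $R$ larger than the resulting bound on $|\sigma(S)(y_k,z_k)|$. These solutions of (11) then give solutions of (3) for all time. Hence

$$Ex=\big((\Lambda o_k,\ v_k\otimes x,\ 0)\big)_{0\le k<s}$$

realizes $f$, and does so stably in the attracting case.

Finally, $(\rho+\kappa_0\sigma)(S)w_k$ is bounded along every solution of (3). When $\kappa_0$ is stable, every solution is therefore bounded. ∎

### C.5 The dichotomy

**Proof of Theorem 2.** Suppose that some $q$-clock satisfies the hypothesis of Lemma 8. Take a neutral mode from Lemma 9. Apply Proposition 10 with $l$ a large multiple of $q$, so that Lemma 8 supplies a clock of period $M=pl$. Proposition 11 then realizes $f$ in dimension at most $4d+2(q+1)$. The same dimension $4d+2(q+1)$ serves for all $f$, since unused coordinates can be given the potential $\frac{\kappa_0}{2}|\cdot|^2$. We have shown:

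> (★) A clock satisfying the hypothesis of Lemma 8 implies (B). The realizations are stable if the scheme is simple and $I$ contains a stable value.

If (A) fails, some bounded solution has $q(w)=0$ or $q(w)>2s$. Lemma 5 and Proposition 7 give a clock of period greater than $2s$, and (★) gives (B) together with assertion 2.

Conversely, assume (B), and realize a map with a point $x$ of least period $2s+1$. If (A) also held, then $E f^{n+q}(x)-Ef^n(x)\to0$ for some $1\le q\le2s$, which is impossible. So the alternatives are exclusive.

For a simple scheme, a bounded solution with $q(w)\notin\{1,2\}$ gives a clock of period at least $3$, and hence (B). This proves assertion 1.

For assertion 3, assume (A) and that all of $I$ is stable. If a clock existed, (6) would give a root of unity $\zeta_0$ in its support with $H(\zeta_0)$ in the disc over $[\alpha,\beta]$. By stability, $H(\zeta_0)$ is not real. So $\operatorname{Im}\Psi(\zeta_0)\ne0$, and (★) would give (B). Hence no clock exists. By Proposition 7,

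$$q(w)=1\quad\text{for every bounded admissible sequence in any Hilbert space.} \tag{12}$$

Since $\rho(1)+\kappa\sigma(1)\ne0$ on $I$, the map $w\mapsto\rho(1)w+\nabla V(\sigma(1)w)$ is strongly monotone up to sign. Its unique zero is the equilibrium. After a translation, and addition of a linear function to $V$, we may assume that the equilibrium is $0$ and $\nabla V(0)=0$.

Evaluate this map at $w_k$ and subtract (3). This gives $|w_k|\le C\sum_{j<s}|w_{k+j+1}-w_{k+j}|$, and so

$$\|w\|_{\ell^2}\le C\|Sw-w\|_{\ell^2}. \tag{13}$$

The constant depends only on a compact interval containing the Hessian eigenvalues. By (12) and (13), bounded solutions lie in $\ell^2$ and converge to $0$.

It remains to exclude an unbounded solution $w$. By Lemma 6, there are potentials $V^R$ that equal $V$ on the ball of radius $R$ and equal $\frac{\kappa_0}2|\cdot|^2$ near infinity. Their Hessian eigenvalues lie in one compact subinterval of $I$.

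Let $w^R$ be the solution for $V^R$ with the same initial state as $w$. It is bounded, so it lies in $\ell^2$. It agrees with $w$ on an initial segment whose length tends to infinity with $R$, so $\|w^R\|_{\ell^2}\to\infty$. Along a subsequence, all the limits

$$\lim_R\ \|w^R\|_{\ell^2}^{-2}\sum_{i\ge0}\langle w^R_{i+k},w^R_{i+j}\rangle$$

exist. They depend only on $j-k$, and they form the Gram matrix $\langle y_k,y_j\rangle$ of a sequence of unit vectors in a Hilbert space.

Each $w^R$ satisfies (4) with the same $\alpha,\beta,\eta$. Normalizing $\varphi(0)=0$ in Lemma 5, we have $|\varphi_k|\le C|b_k|^2$. Sum (4) over the pairs $(i+k,i+j)$, $i\ge0$. The $\varphi$-terms telescope to a quantity that stays bounded as $R\to\infty$. Dividing by $\|w^R\|_{\ell^2}^2$ and passing to the limit shows that $y$ is admissible, with $\varphi_k=0$.

By (12), the constant sequence $|y_{k+1}-y_k|^2$ is summable, so $y_1=y_0$. But (13) passes to the limit as $1\le C|y_1-y_0|$, a contradiction. ∎

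### C.6 Explicit thresholds

Suppose that $\sigma$ has no zero on $\mathbb T$, and that $\operatorname{Im}H(e^{i\omega})\le0$ for $0<\omega<\pi$. For $0<\omega\le\pi$ and $H=H(e^{i\omega})$, define

$$\mathcal T_{\alpha,\beta}(\omega)=\frac{(\operatorname{Re}H-\alpha)(\beta-\operatorname{Re}H)-(\operatorname{Im}H)^2}{\beta-\alpha}+\operatorname{Im}H\,\cot\frac\omega2 .$$

**Lemma 12.** *Let $I=(\alpha_0,\beta_0)$. If $\mathcal T_{\alpha_0,\beta_0}\le0$ on $(0,\pi]$, no clock exists. If $[\alpha,\beta]\subset I$ and $\mathcal T_{\alpha,\beta}(2\pi/N)>0$, a single weight at $e^{2\pi i/N}$ is an $N$-clock.*

*Proof.* For $\zeta=e^{i\omega}$ with $\zeta^n\ne1$,

$$\operatorname{Re}[\Psi(1-\zeta^n)]=(1-\cos n\omega)\Big(\operatorname{Re}\Psi+\operatorname{Im}\Psi\,\cot\frac{n\omega}2\Big),\qquad\operatorname{Im}\Psi=-(\beta-\alpha)|\sigma|^2\operatorname{Im}H.$$

For $n=-1$, the second factor is even in $\omega$ and equals $(\beta-\alpha)|\sigma|^2\,\mathcal T_{\alpha,\beta}(|\omega|)$. Also, $\mathcal T$ increases with the interval, because

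$$\partial_\beta\mathcal T=\frac{|H-\alpha|^2}{(\beta-\alpha)^2},\qquad\partial_\alpha\mathcal T=-\frac{|H-\beta|^2}{(\beta-\alpha)^2}.$$

Under the first hypothesis, (5) therefore fails at $n=N-1$ for every $N$, every $[\alpha,\beta]\subset I$ and all weights.

For $\omega=2\pi/N$ and $0<n<N$, the second factor is smallest at $n=N-1$. This gives the second assertion. ∎

**Proof of Theorem 1.** Use (7), with curvatures scaled by $h^2$. Then

$$H(e^{i\omega})=\frac{6(1-\cos\omega)-3ig\sin\omega}{2+\cos\omega}.$$

Put $y=\dfrac{1-\cos\omega}{2(2+\cos\omega)}\in(0,1]$. We have

$$\operatorname{Re}H=12y,\qquad(\operatorname{Im}H)^2=12g^2y(1-y),\qquad\operatorname{Im}H\cot\tfrac\omega2=-2g(1-y).$$

Therefore

$$(\beta-\alpha)\mathcal T_{\alpha,\beta}=(12y-\alpha)(\beta-12y)-12g^2y(1-y)-2g(\beta-\alpha)(1-y). \tag{14}$$

Let $\alpha_0=-(6+3g)$ and $\beta_*=h^2L_*=6g(2+g)/(6+g)$.

(a) At $(\alpha,\beta)=(\alpha_0,\beta_*)$, the right side of (14) equals

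$$-6(12-g^2)\,y\,(1+2y)<0.$$

By Lemma 12, no clock exists when $L\le L_*$. By Proposition 7, every bounded solution has $q(w)=1$. Since $hJ_k=w_{k+1}-w_k$, this means $\sum|J_k|^2<\infty$. Then (1) gives $\nabla V(u_k)\to0$.

(b) At $\alpha=\alpha_0$ and $y=0$, the right side of (14) equals $(6+g)(\beta-\beta_*)$. If $L>L_*$, it is therefore positive at $y=0$ for some $[\alpha,\beta]$ inside the window. By continuity and Lemma 12, there is an $M$-clock with one weight for every large $M$.

Since $0\in I$ and $\rho(1)=0$, the choice $v_k=1$, $K_k=0$ is a constant neutral mode with $n_0=1$. For $g>0$ it is attracting, because the other root of $\rho$ is $(2-g)/(2+g)$. Any small $\kappa_0>0$ is then stable. Propositions 10 and 11 give the realization in dimension $2d+2$, with the stated stability and boundedness.

For $g=0$, the polynomials (7) are palindromic. So $\Phi$ is invertible and $|\det D\Phi|=1$. A stable realization with $d<2m$ would map an open ball into arbitrarily thin neighborhoods of a bounded subset of a $d$-plane. This contradicts conservation of volume. ∎

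**Proof of Corollary 3.** (a) Here $\rho=(z-1)/\tau$ and $\sigma=1$. The locus $H=(1-z)/\tau$ is the circle with diameter $[0,2/\tau]$, so the scheme is simple.

If $\tau L\le2$, all of $I$ is stable and the locus misses the open disc over $I$. By (6) there is no clock. Proposition 7 gives (A), and assertion 3 of Theorem 2 gives convergence.

If $\tau L>2$, both $H(i)$ and $H(-1)$ lie in the open disc over a suitable $[\alpha,\beta]\subset I$. Weight $1$ at $i$ satisfies (5) at $n=2$. Adding a large weight at $-1$ takes care of $n=1$ and $n=3$. This is a $4$-clock. Small positive values in $I$ are stable, so (★) applies.

(b) Here $\rho=(z-1)(z-b)/\tau$ and $\sigma=z$, with

$$\tau=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad b=\Big(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^2.$$

Every value in $I$ is stable, the roots having modulus $\sqrt b$. Put $r=(L-\mu)/2$ and $t=\sqrt{L\mu}$. Then

$$H(e^{i\omega})=\tfrac{L+\mu}2(1-\cos\omega)-it\sin\omega,$$

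so the scheme is simple, and

$$(L-\mu)\,\mathcal T_{\mu,L}(\omega)=r(r-2t)-(r\cos\omega+t)^2.$$

If $r\le2t$, this is nonpositive. There is then no clock, and convergence follows as in (a).

If $r>2t$, its value at $\omega=2\pi/3$ is $(r/2-t)(3r/2+t)>0$. Shrinking the interval slightly gives a $3$-clock, and (★) applies. Finally, $r>2t$ is equivalent to $L/\mu>9+4\sqrt5$. ∎

**Proof of Corollary 4.** Realize the $i$-th map by a potential $\frac{\kappa_0}2|z|^2+Z_i(z)$ from Proposition 11, with encoder $E_i$. The dimension, $\kappa_0$ and the compact range of Hessian eigenvalues are the same for all $i$. Each $Z_i$ is supported in a compact annulus $\mathcal A_i$, which we enlarge to contain all evaluation points used by the realization.

Choose $\Lambda_i\to\infty$ so that the annuli $\Lambda_i\mathcal A_i$ are disjoint and escape to infinity. Set

$$V(z)=\tfrac{\kappa_0}2|z|^2+\sum_i\Lambda_i^2Z_i(z/\Lambda_i).$$

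This rescaling preserves the range of the Hessians and multiplies solutions by $\Lambda_i$. Hence $V\in\mathcal V_I$, and it realizes the $i$-th map with encoder $\Lambda_iE_i$. Stable realizations remain stable. ∎
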